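# The Optimal Order of Monte Carlo Sampling Bias in the Microwave Uncertainty Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Combine module of the Microwave Uncertainty Framework merges $J$ measurements, each transformed with the same $Q$ Monte Carlo (MC) draws of a systematic error. Frey, Jamroz, Koepke, Rezac and Williams constructed replicates whose sample variance has relative bias between $0$ and $1/Q$, and showed that the upper value is attained. We show that the order $1/Q$ is not optimal. A data-dependent rescaling of their replicates has relative bias between $0$ and $C/(Q\min\{J,\log Q\})$, with $C$ absolute, for every scalar error model with finite variance. The rescaling uses no new inputs, preserves the sample mean, and never increases the bias. No construction has a worst-case bias of smaller order, even for phase error alone. For vector data the answer is different: in every dimension above one, the optimal order is $1/Q$.

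**Keywords:** Monte Carlo sampling, minimax bias, systematic error, nonnegative variance estimation, Chebyshev polynomials

## 1. Introduction

Uncertainty propagation software often reports its result as a sample of MC replicates, and later calculations read the uncertainty from the spread of that sample. A bias in the spread is inherited by all of them. It cannot always be subtracted, because the covariance of an actual sample must be positive semidefinite.

Frey et al. [1] studied such a bias in the Combine module of the Microwave Uncertainty Framework; see also [2]. They found that the covariance bias of the original module can persist as the MC sample size $Q$ grows. Their main result (Propositions 2 and 3 of [1]) is an alternative construction whose scalar relative bias lies in $[0,1/Q]$. Their examples show that this interval is tight for that construction, but do not address other constructions.

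Combine's input is a two-way random effects array, so several bodies of work are relevant. Pukelsheim [3] characterized nonnegative unbiased quadratic estimability of variance components, and Hartung [4] studied nonnegative quadratic estimators of minimum bias. For the variance of an array mean, McCullagh [5] showed that no exact bootstrap exists, and Owen and Eckles [6] gave a conservative one. Le Minh [7] recently analyzed the nonnegative row-column jackknife and its exact bias correction, which can be negative. Jacob and Thiery [8] proved general obstructions to nonnegative unbiased estimation. To our knowledge, no earlier work improves the order $1/Q$ uniformly over error models or determines the best order.

This paper does both. Let $\varepsilon_K(J,Q)$ be the smallest worst-case relative covariance bias for $J$ data vectors of length $K$, defined precisely in Sect. 2. We prove that for all $J,Q\ge2$,

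$$
\varepsilon_1(J,Q)\asymp\frac1{Q\min\{J,\log Q\}},\qquad
\varepsilon_K(J,Q)\asymp\frac1Q\quad(K\ge2), \tag{1}
$$

where $\asymp$ means equality up to absolute constant factors. Two of our tools are established ones. Chebyshev polynomials were used for bias reduction by Wu and Yang [9], among others, and characteristic functions were used to control the concentration of sums by Esseen [10].

Section 2 sets out the scenario and the bias left by the construction of [1]. Section 3 gives the rescaled construction. Section 4 proves the lower bounds in (1) and considers what more can be done for a fixed model. Section 5 compares variabilities, and Sect. 6 concludes. The lemmas are proved in the appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and

$$m=\min\{J,\log Q\}.$$

## 2. Residual bias in the Combine module

We use the two-stage scenario of [1]. The data vectors $Y_1,\dots,Y_J$ are independent and identically distributed (i.i.d.). The errors $S_1,\dots,S_Q$ are i.i.d. with mean $\nu$ and are independent of the data. The transformation $F$ applies a function $f(y,s)$ to each of the $K$ components. Combine receives the nominal values $F(Y_j,\nu)$ and the array

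$$X_{jq}=F(Y_j,S_q).$$

A *model* is a choice of $f$ and of the two distributions with $E|X_{11}|^2<\infty$. A *construction* is any measurable, possibly randomized, rule that turns Combine's inputs into $Q$ replicates. Their sample covariance $\hat\Sigma$ should estimate

$$T=V[\bar X_{\bullet q}],$$

where $V$ denotes covariance and a bullet marks an averaged index. A construction has *accuracy* $\varepsilon$ on a class of models if, throughout that class,

$$-\varepsilon T\preceq E[\hat\Sigma]-T\preceq\varepsilon T$$

in the positive semidefinite order. For $K=1$ this says that the relative bias is at most $\varepsilon$ in absolute value. We define $\varepsilon_K(J,Q)$ as the infimum of the accuracies attainable on the class of all models.

Write the usual two-way decomposition

$$X_{jq}=E[X_{11}]+F_1(Y_j)+F_2(S_q)+F_{12}(Y_j,S_q).$$

Here $F_1$ and $F_2$ have mean zero, and $F_{12}$ has conditional mean zero given either argument. Call their covariances $\Sigma_1,\Sigma_2,\Phi$. Distinct terms are uncorrelated, so

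$$T=\Sigma_2+(\Sigma_1+\Phi)/J .$$

Let $\hat\Sigma_r$ be the sample covariance of the row means $\bar X_{j\bullet}$, and $\hat\Sigma_c$ that of the column means $\bar X_{\bullet q}$. Then

$$E[\hat\Sigma_r]=\Sigma_1+\Phi/Q,\qquad E[\hat\Sigma_c]=\Sigma_2+\Phi/J .$$

The alternative replicates of [1] are, up to the choice of matrix square root,

$$M_q^{A}=\bar X_{\bullet q}+J^{-1/2}\hat\Sigma_r^{1/2}Z_q,$$

with independent standard normal vectors $Z_q$. Their sample mean is unbiased, and their sample covariance satisfies

$$E[\hat\Sigma^A\mid X]=G:=\hat\Sigma_c+\frac{\hat\Sigma_r}{J},\qquad E[G]=T+\frac{\Phi}{JQ}. \tag{2}$$

This recovers Proposition 2 of [1]. Since $0\preceq\Phi/J\preceq T$, it gives $\varepsilon_K(J,Q)\le1/Q$ for every $K$.

## 3. A rescaled MC construction

For scalar data we keep the replicates $M_q^A$ and alter only their spread:

$$M_q^{R}=\bar M_\bullet^A+\lambda\,(M_q^A-\bar M_\bullet^A). \tag{3}$$

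The multiplier $\lambda$ depends on the array $X$ and on auxiliary random numbers independent of everything else. It does not depend on the model.

*Proposition 1:* Let $K=1$ and $J,Q\ge2$. There is an explicit multiplier $\lambda>0$, always satisfying $|\lambda^2-1|\le Q^{-2/3}$, such that for every model $E[\bar M^R_\bullet]=E[X_{11}]$ and

$$0\le E[\hat\Sigma^R]-T\le\min\left\{\frac{\Phi}{JQ},\ \frac{C\,T}{Q\min\{J,\log Q\}}\right\}. \tag{4}$$

The first term in the minimum is the exact bias of the construction in [1]. Rescaling therefore never increases that bias, and it leaves the additive error model exactly unbiased. The second term makes the relative bias $o(1/Q)$, uniformly over models, whenever $J$ and $Q$ both tend to infinity.

The proof rests on two lemmas. The first supplies a polynomial that is used both in the second lemma and in Sect. 4.

*Lemma 1:* For each integer $d\ge1$ there is a polynomial $P(r)=\sum_kP_kr^k$ of degree at most $2d-1$ with $P(0)=1$, with $P\le0$ on $[1,\infty)$, and with

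$$0\le P(r)\le\phi_d(r):=\min\{1,(d^2r)^{-2}\}\quad(0\le r\le1),\qquad \sum_k|P_k|4^k\le e^{6d}.$$

*Lemma 2:* Let $J,Q\ge2$ and write $W=D_1+\dots+D_J$. There is an explicit randomized statistic $g(D_1,\dots,D_J)$ that always satisfies $|g|\le Q^{1/3}W^2$ and that, for all i.i.d. real $D_j$ with finite variance, satisfies

$$0\le V[W]-E[g]\le\min\{V[W],\ C\,E[W^2]/m\}.$$

The difficulty in Lemma 2 is that $g$ must estimate $V[W]$ while vanishing whenever $W=0$. That event can have substantial probability however large $J$ is, so what is lost there must be recovered from other samples. We use part of the data to decide how. For a spread-out distribution we use an oscillating function of $W$. For a concentrated one we use samples containing additional outliers, weighted by the coefficients of $P$.

*Proof of Proposition 1:* For $q\ne q'$ put $D_j^{qq'}=X_{jq}-X_{jq'}$ and $W^{qq'}=\sum_jD_j^{qq'}$. Let $\operatorname{av}$ denote the average over all such pairs. The pairwise formula for a sample variance gives

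$$\hat\Sigma_c=\frac1{2J^2}\operatorname{av}\,(W^{qq'})^2 .$$

Define

$$L=\frac1{2J^2Q}\operatorname{av}\,g(D_1^{qq'},\dots,D_J^{qq'}).$$

By Lemma 2, $|L|\le Q^{-2/3}\hat\Sigma_c\le Q^{-2/3}G$. Set $\lambda=(1-L/G)^{1/2}$ if $G>0$, and $\lambda=1$ otherwise. Then $|\lambda^2-1|\le Q^{-2/3}$ and $\lambda^2G=G-L$.

Rescaling does not change the sample mean, which therefore remains unbiased. Since $\hat\Sigma^R=\lambda^2\hat\Sigma^A$, conditioning on $X$ and $\lambda$ and using (2) gives

$$E[\hat\Sigma^R]-T=\frac\Phi{JQ}-E[L]. \tag{5}$$

Take $(q,q')=(1,2)$ and drop the superscripts. Given $S_1,S_2$, the $D_j$ are i.i.d. with almost surely finite variance, and their centered values are $F_{12}(Y_j,S_1)-F_{12}(Y_j,S_2)$. Hence

$$E\big[V[W\mid S_1,S_2]\big]=2J\Phi,\qquad E[W^2]=2J^2E[\hat\Sigma_c]\le2J^2T .$$

The right side of (5) thus equals

$$\frac1{2J^2Q}\,E\big[V[W\mid S_1,S_2]-E[g\mid S_1,S_2]\big].$$

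Applying Lemma 2 conditionally proves (4). ∎

## 4. Limits on bias reduction

The lower bounds need only the phase error $f(y,s)=\sin(y+s)$ considered in [1]. Call a model with this $f$ a *finite phase model* if both distributions have finite support and $\nu=0$.

*Proposition 2:* Let $J,Q\ge2$, and suppose a construction has accuracy $\varepsilon$ on the finite phase models. Then

$$\varepsilon\ge\frac c{Q\min\{J,\log Q\}}\quad\text{if }K=1, \tag{6}$$

$$\varepsilon\ge\frac cQ\quad\text{if }K\ge2. \tag{7}$$

This remains true if the construction is also given $f$, $\nu$, and all the $Y_j$ and $S_q$.

Propositions 1 and 2, together with (2), prove (1). In particular, no construction has an exactly unbiased sample covariance for all models at any finite $Q$.

We may assume $\varepsilon\le1$. The following lemma removes the systematic errors from the problem. In this section $D_j=\sin Y_j$, taken componentwise, and $W=\sum_jD_j$.

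*Lemma 3:* Under the hypothesis of Proposition 2, there are numbers $|\alpha|\le95$ and $1/(2Q)\le\kappa\le14$, and a positive semidefinite statistic $h(Y_1,\dots,Y_J)$, with the following property. For every finitely supported distribution of the $Y_j$, the matrix

$$\Delta=E[h]-\alpha E[WW^{\mathsf T}]+\kappa V[W]$$

satisfies $\pm\Delta\preceq95\,\varepsilon\,E[WW^{\mathsf T}]$.

### 4.1 Scalar data

We use Markov's polynomial inequality [11]: a real polynomial $\Pi$ of degree at most $N$ satisfies $|\Pi'(0)|\le(2N^2/\ell)\max_{[0,\ell]}|\Pi|$.

*Proof of (6):* Let $Y_j=\arcsin(\xi_j-1/J)$, where the $\xi_j$ are Bernoulli with parameter $p=z/J$ and $0\le z\le J$. Then $W=\sum_j\xi_j-1$, and

$$V[W]=z(1-z/J),\qquad E[W^2]=(z-1)^2+z(1-z/J)\le1+z^2 .$$

Let $h_k\ge0$ be the average of $h$ over the outcomes with $\sum_j\xi_j=k$, so that

$$E[h]=\sum_{k=0}^Jh_k\binom Jkp^k(1-p)^{J-k}. \tag{8}$$

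Thus $\Delta$ is a polynomial in $z$. The value plus the derivative at $z=0$ equals $h_1$ for $E[h]$, $0$ for $E[W^2]$, and $1$ for $V[W]$. Therefore

$$\Delta(0)+\Delta'(0)=h_1+\kappa\ge\frac1{2Q},\qquad|\Delta(z)|\le95\varepsilon(1+z^2)\quad(0\le z\le J). \tag{9}$$

We next bound $\Delta$ for complex $z$. By Lemma 3, (8) is at most $190(1+z^2)$ on $[0,J]$. For complex $p=z/J$, put $p'=|p|/(|p|+|1-p|)\le\min\{1,|p|\}$. Since $h_k\ge0$, the modulus of (8) at $p$ is at most $(|p|+|1-p|)^J\le e^{2|z|}$ times its value at $p'$. Hence $|\Delta(z)|\le Ce^{3|z|}$ for all complex $z$.

For an integer $1\le\ell\le J$, let $\Delta_\ell$ be the Taylor polynomial of $\Delta$ at zero of degree $10\ell$, and let $\delta_\ell=\max_{[0,\ell]}|\Delta-\Delta_\ell|$. Then $\delta_J=0$. For every $\ell$, Cauchy's estimates on the circle $|z|=e\ell$ give

$$\delta_\ell\le Ce^{3e\ell}\sum_{k>10\ell}e^{-k}\le Ce^{-\ell}.$$

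Take $P$ from Lemma 1 with $d=\lceil\sqrt\ell\,\rceil$. The polynomial $\Pi(z)=\Delta_\ell(z)P(z/\ell)$ has degree at most $12\ell$. On $[0,\ell]$ we have $0\le P(z/\ell)\le\min\{1,z^{-2}\}$, so $|\Pi|\le190\varepsilon+\delta_\ell$ there. Markov's inequality gives

$$|\Pi'(0)|\le288\,\ell\,(190\varepsilon+\delta_\ell),\qquad|P'(0)|\le8d^2\le32\ell .$$

Since $\Delta'(0)=\Pi'(0)-\Delta(0)P'(0)/\ell$, it follows from (9) that

$$\frac1{2Q}\le C\ell\varepsilon+C\ell\delta_\ell .$$

Choose an absolute integer $\ell_0$ such that the last term is at most $e^{-\ell/2}/4$ whenever $\ell\ge\ell_0$. Take $\ell=\min\{J,\ell_0+\lceil2\log Q\rceil\}$. The last term is then either zero or at most $1/(4Q)$. Hence $\varepsilon\ge c/(Q\ell)$, and $\ell\le Cm$ gives (6). ∎

### 4.2 Vector data

For scalar data, nonnegativity is an obstacle only when $W$ is near zero. For vector data every sample has a direction orthogonal to $W$, and we test $h$ in that direction.

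*Proof of (7):* Set all components of $Y_j$ after the second to zero, and pass to the leading $2\times2$ blocks in Lemma 3. For $t\in\mathbb R^2$ with $|t|\le1$, let the two remaining components be independent with values $\pm\pi/2$ and $E_t[D_{jk}]=\tanh(t_k/\sqrt J)$.

Put $w=W/\sqrt J$. Then $E_t|w|^2\le2+|t|^2\le3$. The likelihood ratio with respect to $t=0$ is $e^{t\cdot w}/N(t)$, where

$$N(t)=\prod_{k=1}^2\cosh^J(t_k/\sqrt J)\le e^{1/2}.$$

Let $\hat\Sigma_D$ be the sample covariance of the $D_j$, and put

$$\Xi=h/J-\alpha ww^{\mathsf T}+\kappa\hat\Sigma_D .$$

By Lemma 3, $E_t[\Xi]=\Delta/J$ has operator norm at most $285\varepsilon$.

Fix a smooth, even probability density $\rho$ supported in the unit disc. By Jensen's inequality, $\tilde\rho(w):=\int e^{t\cdot w}\rho(t)\,dt\ge1$. With $w_\perp=(-w_2,w_1)^{\mathsf T}$, two integrations by parts give

$$\tilde\rho(w)\,w_\perp w_\perp^{\mathsf T}=\int e^{t\cdot w}A(t)\,dt,\qquad
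A=\begin{pmatrix}\partial_2^2\rho&-\partial_1\partial_2\rho\\-\partial_1\partial_2\rho&\partial_1^2\rho\end{pmatrix}.$$

Consequently

$$E_0[\tilde\rho(w)\,w_\perp^{\mathsf T}\Xi w_\perp]=\int N(t)\operatorname{tr}\big(A(t)E_t[\Xi]\big)\,dt\le C\varepsilon. \tag{10}$$

On the other hand, $h\succeq0$ and $w_\perp\cdot w=0$, so

$$w_\perp^{\mathsf T}\Xi w_\perp\ge\frac\kappa{J-1}\sum_j(w_\perp\cdot D_j)^2 .$$

Here $w_\perp\cdot D_j=J^{-1/2}\sum_{i\ne j}\det(D_i,D_j)$. At $t=0$ these determinants are uncorrelated, with mean zero and variance $2$. The left side of (10) is therefore at least $2\kappa\ge1/Q$. ∎

### 4.3 Fixed error models

Proposition 2 concerns the worst case. For a fixed nondegenerate model one can do better in any dimension, by the classical device of truncating a variance component correction (compare Amemiya [12]).

*Proposition 3:* For every $K$ and all $J,Q\ge2$ there is a construction with unbiased sample mean and $0\preceq E[\hat\Sigma]-T\preceq\Phi/(JQ)$ for every model. If $J$ and the model are fixed, and $V[\bar X_{\bullet1}\mid Y_1,\dots,Y_J]$ is almost surely positive definite, then its covariance bias is $o(1/Q)$.

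*Proof:* Let $\hat\Phi$ be half the average, over $q\ne q'$, of the sample covariances of $(X_{jq}-X_{jq'})_{j\le J}$. Then $\hat\Phi\succeq0$ and $E[\hat\Phi]=\Phi$. Let $\eta$ be the largest number in $[0,1]$ for which $G'=G-\eta\hat\Phi/(JQ)\succeq0$.

In (3) replace $\lambda$ by the matrix $\Lambda=(G')^{1/2}(G^{1/2})^+$, where $+$ denotes the pseudoinverse. Since $0\preceq G'\preceq G$, we have $\Lambda G\Lambda^{\mathsf T}=G'$. The bias is therefore $E[(1-\eta)\hat\Phi]/(JQ)$, which proves the first claim.

As $Q\to\infty$, $\hat\Sigma_c$ converges almost surely to the conditional covariance in the statement, while $\hat\Phi/Q\to0$ in probability. Hence $\Pr(\eta<1)\to0$. The variables $\operatorname{tr}\hat\Phi$ are averages of integrable variables with one common distribution, so they are uniformly integrable. Thus $E[(1-\eta)\hat\Phi]\to0$. ∎

## 5. Relative variability

The rescaling in Proposition 1 has little effect on the other performance measures used in [1]. The sample means of $M_q^R$ and $M_q^A$ are identical. So are the standardized samples, and with them the sample skewness and kurtosis. Also $|\hat\Sigma^R-\hat\Sigma^A|\le Q^{-2/3}\hat\Sigma^A$ in every realization. When $\hat\Sigma^A$ has a finite second moment, the triangle inequality gives

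$$\Big|V[\hat\Sigma^R]^{1/2}-V[\hat\Sigma^A]^{1/2}\Big|\le Q^{-2/3}\,E[(\hat\Sigma^A)^2]^{1/2}.$$

## 6. Summary remarks

Equation (1) determines the smallest worst-case relative bias, up to absolute constants, for all $J,Q\ge2$ and all $K$. For scalar data the order $1/Q$ in [1] can be improved by the factor $\min\{J,\log Q\}$ and by no more. For vector data the construction of [1] already has the optimal order.

These results have two limitations. First, we have not optimized the constants. Our multiplier equals one until $m$ exceeds a very large absolute threshold, so Proposition 1 establishes the attainable order, while Proposition 3 is the simpler option at ordinary sample sizes. Second, the lower bounds assume that the error distribution is available only through its mean and $Q$ independent draws. They do not cover software that integrates over that distribution or changes the sampling design.

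## Appendix

*Proof of Lemma 1:* Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and set

$$\mathcal K(r)=\frac{1-\mathcal T_d(1-2r)}{2d^2r},\qquad P(r)=(1-r)\,\mathcal K(r)^2 .$$

Then $\mathcal K$ is a polynomial of degree $d-1$, and $\mathcal K(\sin^2u)=\sin^2(du)/(d^2\sin^2u)$. Hence $\mathcal K(0)=1$ and $0\le\mathcal K(r)\le\min\{1,1/(d^2r)\}$ on $[0,1]$. This proves everything except the coefficient bound.

The norm $\|\sum a_kr^k\|=\sum|a_k|4^k$ is submultiplicative, and $\|1-2r\|=9$. The recurrence $\mathcal T_{k+1}(y)=2y\mathcal T_k(y)-\mathcal T_{k-1}(y)$ gives $\|\mathcal T_d(1-2r)\|\le19^d$. Thus $\|\mathcal K\|\le19^d/8$ and $\|P\|\le5\cdot19^{2d}/64\le e^{6d}$. ∎

*Proof of Lemma 2:* We use two standard inequalities for $n$ i.i.d. observations. The empirical distribution function deviates uniformly from the true one by more than $u$ with probability at most $2e^{-2nu^2}$ (Dvoretzky–Kiefer–Wolfowitz, in the form of [13]). For observations in an interval of length $l$, each one-sided deviation of the sample mean by $u$ has probability at most $e^{-2nu^2/l^2}$ (Hoeffding [14]).

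Put $n=\lfloor m/3\rfloor$, $\beta=10^{-6}$ and $d=\lfloor\beta n/12\rfloor$. Let $n_0$ be an absolute constant, large enough for the inequalities below. If $n<n_0$, take $g=0$. This suffices because $m$ is then bounded and $V[W]\le E[W^2]$. Assume from now on that $n\ge n_0$. Take $P$ from Lemma 1, and note that its degree is at most $n/4$.

**Step 1: Definition of $g$.** Let $b=\lfloor J/(2n+2)\rfloor$, so that $b\ge1$ and $J/b\le5n$. Form $2n+2$ disjoint groups of $b$ observations, and call their sums

$$U,\ U',\quad R'_1,\dots,R'_n,\quad R_1,\dots,R_n .$$

These sums are i.i.d., with a distribution we call $\mu$. The sum $W$ is their total plus an independent remainder. We refer to the $R_i'$ as the pilot values. Put $x=U-U'$ and

$$g=\Big(1-\frac1n\Big)\frac J{2b}\,x^2(1-\psi), \tag{11}$$

with $\psi$ defined below. If $x=0$ we take $\psi=1$. In the rest of Steps 1–4, $x\ne0$ and $\tau=|x|/(16n)$. Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $[0,4/\tau]$.

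*Spread case.* Suppose that no pilot value has at least $3n/4$ pilot values within distance $\tau$ of it. Let $\omega$ be the first $\omega_i$ that minimizes $|\chi_n(\omega_i)|$, where $\chi_n$ is the empirical characteristic function of the pilot values. Set

$$\psi=\cos(\omega W).$$

*Concentrated case.* Otherwise, let $\theta$ be the first pilot value that has this property, and let $I=[\theta-\tau,\theta+\tau]$. Let $U^*$ be whichever of $U,U'$ is farther from $\theta$, taking $U$ in a tie. Let $H$ be the closed half-line that starts at $U^*$ and points away from $\theta$. Its points lie on one side of $\theta$, at distance at least $|x|/2$, so $H\cap I=\emptyset$.

Put $\mathcal I=\{i:R_i\in I\}$ and $\mathcal H=\{i:R_i\in H\}$. For $B\subseteq\mathcal H$, let $W_B$ be the value of $W$ after $R_i$ is replaced by $\theta$ for every $i\in\mathcal I\cup B$. Set

$$\psi=\sum_{B\subseteq\mathcal H}a\big(|B|,\,|\mathcal I|+|B|\big)\,\mathbf 1\{|W_B|\le|x|/8\}, \tag{12}$$

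where $a(k,l)=P_k/\binom lk$ if $l\ge n/2$ or $k=0$, and $a(k,l)=0$ otherwise. In particular, $a(0,l)=1$.

**Step 2: The bound on $|g|$.** For $k\le n/4$ and $l\ge n/2$ we have $\binom nk/\binom lk\le4^k$. By Lemma 1, in both cases,

$$|\psi|\le e^{6d}\le e^{\beta n/2}. \tag{13}$$

In the spread case, $x^2|1-\psi|\le x^2\omega^2W^2/2\le2048\,n^2W^2$.

In the concentrated case, $|W_\emptyset-W|\le n\tau=|x|/16$, and $|W_B-W_\emptyset|\ge|x|/2$ for nonempty $B$. If $|W|\le|x|/16$, the indicator in (12) is therefore one exactly for $B=\emptyset$, and $\psi=1$. If $|W|>|x|/16$, then $x^2|1-\psi|\le256(1+e^{\beta n/2})W^2$.

Since $J/b\le5n$ and $n\ge n_0$, all cases give $|g|\le e^nW^2\le Q^{1/3}W^2$.

**Step 3: The conditional mean of $\psi$.** Let $E'$ and $\Pr'$ denote integration over $R_1,\dots,R_n$, with everything else fixed. Let $\chi$ be the characteristic function of $\mu$. In the spread case,

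$$|E'[\psi]|\le|\chi(\omega)|^n. \tag{14}$$

In the concentrated case put $p=\mu(I)$. This is almost surely positive, because $\theta$ almost surely lies in the support of $\mu$. Put $r=\mu(H)/p$.

Fix $B\subseteq\Gamma\subseteq\{1,\dots,n\}$. The term of (12) indexed by $B$ occurs with $\mathcal I\cup B=\Gamma$ exactly when

$$R_i\in H\ \ (i\in B),\qquad R_i\in I\ \ (i\in\Gamma\setminus B),\qquad R_i\notin I\ \ (i\notin\Gamma).$$

On this event $W_B$ equals the value $W^\Gamma$ obtained from $W$ by replacing all $R_i$, $i\in\Gamma$, by $\theta$. This value does not involve those $R_i$. Define

$$\pi_\Gamma={\Pr}'\big(R_i\notin I\text{ for all }i\notin\Gamma,\ |W^\Gamma|\le|x|/8\big).$$

By independence, the pair $(B,\Gamma)$ contributes $a(|B|,|\Gamma|)\,r^{|B|}p^{|\Gamma|}\pi_\Gamma$ to $E'[\psi]$. Also $p^{|\Gamma|}\pi_\Gamma=\Pr'(\mathcal I=\Gamma,\ |W_\emptyset|\le|x|/8)$. Summing over $B$ and then over $\Gamma$ gives the exact identity

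$$E'[\psi]=P(r)\,{\Pr}'\Big(|\mathcal I|\ge\frac n2,\ |W_\emptyset|\le\frac{|x|}8\Big)+{\Pr}'\Big(|\mathcal I|<\frac n2,\ |W_\emptyset|\le\frac{|x|}8\Big). \tag{15}$$

Since $P\le1$ on $[0,\infty)$, (14) and (15) show that $E'[\psi]\le1$ almost surely.

**Step 4: Reliability of the pilot values.** Condition on $U,U'$. Let $\mathcal G$ be the event that the following three statements hold.

1. For every interval, its $\mu$-mass and its fraction of the pilot values differ by at most $1/12$.
2. For every $i$, $|\chi_n(\omega_i)-\chi(\omega_i)|\le1/200$.
3. If every closed interval of length $\tau$ has $\mu$-mass at most $5/6$, then $\min_i|\chi(\omega_i)|\le47/48$.

The first fails with probability at most $2e^{-n/288}$. The second fails with probability at most $4ne^{-n/180000}$, by Hoeffding's inequality with $u=1/300$ for the real and imaginary parts.

Under the premise of the third, $\Pr(|R_1-R_2|>\tau/2)\ge1/6$. For $|y|>\tau/2$,

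$$E[\cos(\omega_1y)]=\frac{\sin(4y/\tau)}{4y/\tau}\le\frac12 .$$

Since $|\chi(s)|^2=E[\cos(s(R_1-R_2))]$, we obtain $E[1-|\chi(\omega_1)|^2]\ge1/12$. Thus $1-|\chi(\omega_1)|^2\ge1/24$ with probability at least $1/24$, and in that case $|\chi(\omega_1)|\le47/48$. The third statement therefore fails with probability at most $(23/24)^n$. For $n\ge n_0$,

$$\Pr(\mathcal G^c\mid U,U')\le e^{-\beta n}. \tag{16}$$

In the spread case, every closed interval of length $\tau$ contains fewer than $3n/4$ pilot values. On $\mathcal G$ its mass is then at most $5/6$, so $|\chi(\omega)|\le47/48+1/100<0.99$. By (14), $|E'[\psi]|\le0.99^n$.

In the concentrated case, $p\ge2/3$ on $\mathcal G$. Hence $\Pr'(|\mathcal I|<n/2)\le e^{-n/18}$, and $\zeta(U^*)\le r\le1$, where

$$\zeta(y)=\min\{\mu((-\infty,y]),\ \mu([y,\infty))\}.$$

Moreover, $|W_\emptyset|\le|x|/8$ implies $|W|\le|x|/4$. By (15) and Lemma 1,

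$$0\le E'[\psi]\le\phi_d(\zeta(U^*))\,{\Pr}'(|W|\le|x|/4)+e^{-n/18}.$$

We combine the two cases and use (13) and (16) on $\mathcal G^c$. For $n\ge n_0$ this gives

$$-n^{-2}\le E[\psi\mid U,U']\le\big(\phi_d(\zeta(U))+\phi_d(\zeta(U'))\big)\Pr\big(|W|\le|x|/4\mid U,U'\big)+n^{-2}. \tag{17}$$

**Step 5: The bias.** For any $\mu$, including one with atoms, $\Pr(\zeta(U)\le u)\le2u$. Therefore

$$E[\phi_d(\zeta(U))]\le\int_0^1\frac{2\,ds}{d^2\sqrt s}=\frac4{d^2}.$$

We have $E[x^2]=(2b/J)V[W]\le E[W^2]$, and $E[Wx]=0$ by symmetry. Hence $E[(W-x)^2]\le2E[W^2]$.

On the event $|W|\le|x|/4$ we have $|x|\le\frac43|W-x|$. The variable $W-x$ is independent of $U$, because $U$ cancels from it. It follows that

$$E\big[x^2\phi_d(\zeta(U))\mathbf 1\{|W|\le|x|/4\}\big]\le\frac{16}9\cdot2E[W^2]\cdot\frac4{d^2}.$$

The same bound holds for $U'$, using $W+x$. Thus (17) gives

$$E[x^2\psi]\le(29d^{-2}+n^{-2})E[W^2]\le Cn^{-2}E[W^2]. \tag{18}$$

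Finally, by (11),

$$V[W]-E[g]=\frac J{2b}\,E\Big[x^2\Big(\frac1n+\Big(1-\frac1n\Big)\psi\Big)\Big].$$

By Step 3 and (17), $-n^{-2}\le E[\psi\mid U,U']\le1$, so this quantity lies between $0$ and $V[W]$. By (18) and $J/b\le5n$, it is also at most $CE[W^2]/n\le CE[W^2]/m$. ∎

*Proof of Lemma 3:* For $-1<v<1$, let all components of $S_q$ equal $s_q$, where $s_q=0$ with probability $(1+v)/2$ and $s_q=\pm\pi$ with probability $(1-v)/4$ each. Then $\nu=0$ for every $v$. Also $X_{jq}=\sigma_qD_j$, where $\sigma_q=\cos s_q=\pm1$ has mean $v$. The target $T_v$ satisfies

$$J^2T_v=(1-v^2)E[WW^{\mathsf T}]+v^2V[W]\preceq E[WW^{\mathsf T}]. \tag{19}$$

Put $\sigma=\sum_q\sigma_q$ and $u=Q^{-1/2}$. The likelihood ratio of $v_i=\tanh(iu)$ with respect to $v=0$ is $e^{iu\sigma}/\cosh^Q(iu)$, for each integer $i$. Consider the nonnegative weight

$$\Omega=(8-\cosh u\sigma)^2=\tfrac{129}2-16\cosh u\sigma+\tfrac12\cosh2u\sigma .$$

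Define $h=J^2E_{v=0}[\Omega\hat\Sigma\mid Y_1,\dots,Y_J]$, integrating over the errors and the construction's randomness. This is a positive semidefinite function of the data, and the function does not depend on their distribution. By the likelihood ratio formula,

$$E[h]=J^2\sum_{i=-2}^2\gamma_iE_{v_i}[\hat\Sigma], \tag{20}$$

where $\gamma_0=129/2$, $\gamma_{\pm1}=-8\cosh^Qu$ and $\gamma_{\pm2}=\frac14\cosh^Q2u$. Since $\cosh y\le e^{y^2/2}$,

$$\sum_i|\gamma_i|\le\tfrac{129}2+16e^{1/2}+\tfrac12e^2<95 .$$

Set $\alpha=\sum_i\gamma_i(1-v_i^2)$ and $\kappa=-\sum_i\gamma_iv_i^2$. Then $|\alpha|\le95$ and $\kappa\le16e^{1/2}/Q\le14$. Using $\tanh2u\le2\tanh u$ and $\tanh u\ge u\tanh1$, we also have

$$\kappa\ge(16-2e^2)\tanh^2u\ge\frac1{2Q}.$$

By (19) and (20), $\Delta=J^2\sum_i\gamma_i\big(E_{v_i}[\hat\Sigma]-T_{v_i}\big)$. The accuracy hypothesis and (19) now give $\pm\Delta\preceq95\varepsilon E[WW^{\mathsf T}]$. ∎

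## References

[1] M. Frey, B. F. Jamroz, A. Koepke, J. D. Rezac and D. Williams, "Monte Carlo sampling bias in the Microwave Uncertainty Framework," arXiv:1902.05979, 2019.

[2] B. F. Jamroz, D. F. Williams, J. D. Rezac, M. Frey and A. A. Koepke, "Accurate Monte Carlo uncertainty analysis for multiple measurements of microwave systems," *International Microwave Symposium Digest*, 2019.

[3] F. Pukelsheim, "On the existence of unbiased nonnegative estimates of variance covariance components," *Ann. Statist.* 9, 293–299, 1981.

[4] J. Hartung, "Nonnegative minimum biased invariant estimation in variance component models," *Ann. Statist.* 9, 278–292, 1981.

[5] P. McCullagh, "Resampling and exchangeable arrays," *Bernoulli* 6, 285–301, 2000.

[6] A. B. Owen and D. Eckles, "Bootstrapping data arrays of arbitrary order," *Ann. Appl. Stat.* 6, 895–927, 2012.

[7] T. Le Minh, "Uniform inference for U-statistics of exchangeable arrays under degeneracy," arXiv:2611.11388, 2026.

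[8] P. E. Jacob and A. H. Thiery, "On nonnegative unbiased estimators," *Ann. Statist.* 43, 769–784, 2015.

[9] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.* 47, 857–883, 2019.

[10] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete* 9, 290–308, 1968.

[11] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[12] Y. Amemiya, "What should be done when an estimated between-group covariance matrix is not nonnegative definite?" *Amer. Statist.* 39, 112–117, 1985.

[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.* 18, 1269–1283, 1990.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* 58, 13–30, 1963.
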